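# A log-cubed threshold for input estimation from discrete workload observations in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the input Lévy exponent of a stationary M/G/1 queue, at a fixed argument $\alpha>0$, from $N$ workload observations spaced $\Delta\ge1$ mean service times apart. The load is $1-\varepsilon$, and we let $N\to\infty$ before $\varepsilon\to0$. If the job sizes have a density with finite second moment $\sigma^2$, the estimator of Nieman, Mandjes and Ravner has asymptotic variance of order $1/(\varepsilon N)$. Under a smoothness and polynomial-tail condition on this density, and for $\Delta/\log(1/\varepsilon)\to\infty$, we prove that the local minimax risk is smaller by the factor $\exp\{(c_*+o(1))s+O(1)\}$. Here $s=\log^{3/2}(1/\varepsilon)/(\alpha\sigma\sqrt\Delta)$, and $c_*$ is a universal constant defined by an obstacle problem. Under the same condition on the density, their estimator is optimal up to a constant factor exactly when $\Delta$ is at least of order $\log^3(1/\varepsilon)$.

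## 1. Introduction

The input to a storage system often has to be inferred from periodic measurements of its content. Nieman, Mandjes and Ravner (2022) proposed an estimator of the input's Lévy exponent from such data. They proved consistency on every grid and a central limit theorem for a class of inputs on shrinking grids. They also suggested resampling to extract more from the observations. How much can be extracted is a separate matter, and Ravner (2022) poses the minimization of the asymptotic variance as an open problem.

The question is most pressing in heavy traffic. The estimator draws its information from observations of a nearly empty system, and at load $1-\varepsilon$ these form a fraction of order $\varepsilon$ of the sample. Most other observations reveal increments of the input, but the variance of the exponent estimated directly from increments grows exponentially in the grid width $\Delta$. One might therefore expect the increments to become useless when $\Delta$ is a large multiple of $\log(1/\varepsilon)$. Alternatively, one might expect them to matter up to the relaxation time $\varepsilon^{-2}$ of the queue. For the inputs considered here neither guess is correct: the threshold is $\log^3(1/\varepsilon)$.

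### 1.1 Approach and main contributions

Consider a stationary M/G/1 queue whose job-size density has mean $1$ and second moment $\sigma^2<\infty$. Fix the argument $\alpha>0$ of the exponent, let $\Delta\ge1$, and write
$$\ell=\log\frac1\varepsilon,\qquad s=\frac{\ell^{3/2}}{\alpha\sigma\sqrt\Delta}.$$
Let $R(\varepsilon,\Delta)$ be the local asymptotic minimax risk per observation, defined in (6). As a benchmark, the estimator of Nieman et al. (2022) has asymptotic variance of order $1/\varepsilon$ per observation, with or without resampling (Theorem 3.2).

The main contribution is a lower bound for all estimators (Theorem 6.1), together with an estimator that matches it (Theorem 5.1). As $\varepsilon\to0$ and $\Delta/\ell\to\infty$, they give
$$R(\varepsilon,\Delta)=\varepsilon^{-1}\exp\{-(c_*+o(1))s+O(1)\},\qquad \frac4{3\pi}\le c_*\le\frac8{3\pi}.$$
The upper bound needs no further assumption. The lower bound needs a smoothness and polynomial-tail condition, satisfied for example by every Lomax (shifted Pareto) density of finite variance. Under that condition the benchmark can be improved by an unbounded factor if $\Delta=o(\ell^3)$, and only by a bounded factor if $\Delta$ is at least of order $\ell^3$.

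The mechanism is analytic continuation. At complex arguments in a half-disc of radius $r=\sqrt{\ell/(\sigma^2\Delta)}$, the increments estimate the exponent better than the benchmark does, by a factor of up to $e^{\ell}$. Seen from $\alpha$, this half-disc has harmonic measure of order $r/\alpha$. A logarithmic gain of order $\ell r/\alpha=s$ therefore survives at $\alpha$. The lower bound shows that the rest of the data, including the transitions that involve reflection, does not increase this exponent.

### 1.2 Related literature

Hansen and Pitts (2006) estimate the job-size distribution through the stationary workload law. Ravner, Boxma and Mandjes (2019) and Ravner (2023) treat Poisson sampling. Jacobovic and Kobzantsev (2026) obtain a nearly parametric rate for the job-size distribution on a fixed grid. They retain the intervals on which reflection is impossible, and we use the same screening; a related device appears in Ravner et al. (2019). These works analyse particular estimators. We know of no earlier determination of the optimal risk jointly in load and grid width.

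For Lévy processes without reflection, Trabs (2015) derives information bounds on a fixed grid. Duval and Hoffmann (2011) and Duval (2014) study the loss of information as the grid widens.

The link between estimating a linear functional and an extremal problem goes back to Donoho and Liu (1991). Polyanskiy and Wu (2019) obtain estimators from such problems by duality and evaluate them by complex analysis. Our upper bound follows that strategy.

## 2. Model

Fix $\alpha>0$ and a probability density $b$ on $(0,\infty)$ with mean $1$ and $\sigma^2=\int z^2b(z)\,dz<\infty$. Jobs arrive at rate $\lambda=1-\varepsilon$, where $0<\varepsilon\le1/2$. The input $J(\cdot)$ is thus compound Poisson with Lévy density $\nu=\lambda b$. The workload $V(\cdot)$ is the reflection at $0$ of $X(t)=J(t)-t$. On the closure of $\mathbb H=\{\operatorname{Re}\theta>0\}$ we have $\mathbb Ee^{-\theta X(t)}=e^{t\varphi(\theta)}$, with
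$$\varphi(\theta)=\theta-\int_0^\infty(1-e^{-\theta z})\nu(z)\,dz .$$
Let $\psi$ be the inverse of $\varphi$ on $[0,\infty)$. Write $P_t$ for the semigroup of $V(\cdot)$, and $m_t(x)=\mathbb P_x(V(t)=0)$.

We use the following classical facts; see Takács (1967) and Dębicki and Mandjes (2015). The stationary law $\pi$ is that of a geometric sum of i.i.d. variables with density $\lambda^{-1}\int_z^\infty\nu$. It has finite mean, and
$$\pi(\{0\})=\varepsilon,\qquad \hat\pi(\theta):=\int e^{-\theta x}\pi(dx)=\frac{\varepsilon\theta}{\varphi(\theta)}.\tag{1}$$
The hitting time $\tau$ of $0$ satisfies $\mathbb E_x\tau=x/\varepsilon$, and $\mathbb P_0(V(t)\le y)$ is non-increasing in $t$. With
$$Z_\theta(x)=\theta\mathbf 1\{x=0\}-\varphi(\theta)e^{-\theta x},$$
Dynkin's formula and its solution read
$$\int_0^tP_uZ_\theta(x)\,du=e^{-\theta x}-\mathbb E_xe^{-\theta V(t)},\tag{2}$$
$$\mathbb E_xe^{-\theta V(t)}=e^{t\varphi(\theta)-\theta x}-\theta\int_0^te^{(t-u)\varphi(\theta)}m_u(x)\,du.\tag{3}$$
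Finally, for $t,\xi>0$,
$$m_t(x)=\mathbb E\Big[\frac{-X(t)}t;\,X(t)\le-x\Big],\qquad\int_0^\infty e^{-\xi t}m_t(x)\,dt=\frac{e^{-\psi(\xi)x}}{\psi(\xi)}.\tag{4}$$

The positive constants $c,C$ never depend on $\varepsilon$, $\Delta$ or $N$. We have $|\varphi(\theta)|\le2|\theta|$, and $\varphi(a)\ge ca^2$ for bounded $a>0$. Consequently
$$|\hat\pi(\theta)|\ge\varepsilon/2,\qquad\pi([0,x])\le e\,\hat\pi(1/x)\le C\varepsilon x\quad(x\ge1).\tag{5}$$

The workload is stationary, and the data are $V_i=V(i\Delta)$, $0\le i\le N$, with $\Delta\ge1$. Let $\mathcal U_\eta$ be the set of Lévy densities $\nu'$ with $|\nu'-\nu|\le\eta\nu$. Define
$$R(\varepsilon,\Delta)=\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\ \inf_T\ \sup_{\nu'\in\mathcal U_\eta}N\,\mathbb E_{\nu'}\big(T-\varphi_{\nu'}(\alpha)\big)^2,\tag{6}$$
where $T$ ranges over all measurable functions of the data.

Every $\nu'\in\mathcal U_{\varepsilon/2}$ satisfies $b/4\le\nu'\le b$ and has idle probability in $[\varepsilon/2,3\varepsilon/2]$. The bounds above therefore hold uniformly on $\mathcal U_{\varepsilon/2}$, after a change of constants.

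## 3. Estimators of the Lévy exponent

The empirical version of (1) is
$$\tilde\varphi_N(\theta)=\frac{\theta\sum_{i=1}^N\mathbf 1\{V_i=0\}}{\sum_{i=1}^Ne^{-\theta V_i}}.$$
Nieman et al. (2022) generate Poisson probes of rate $\xi$ and round them to the grid. Using the probes in $[0,N\Delta]$, their estimator is this ratio at $\theta=\alpha$ with two changes. Each observation $V_i$ is weighted by the number $n_i$ of probes rounded to $i\Delta$, and the numerator has an extra term bounded by $\xi$. Their resampling estimator averages $K$ independent replicates.

To do better, we add control variates built from the increments. If $V_{i-1}\ge\Delta$, then $V_i-V_{i-1}$ is an increment of $X(\cdot)$. Hence
$$M_N(\theta)=\frac{\sum_{i=1}^N\mathbf 1\{V_{i-1}\ge\Delta\}e^{-\theta(V_i-V_{i-1})}}{\sum_{i=1}^N\mathbf 1\{V_{i-1}\ge\Delta\}}$$
estimates $e^{\Delta\varphi(\theta)}$. For finitely many nodes $\theta_j\in\mathbb H$ and coefficients $c_j\in\mathbb C$, put
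$$T_N=\operatorname{Re}\Big[\tilde\varphi_N(\alpha)+\frac1\Delta\sum_jc_j\big(M_N(\theta_j)e^{-\Delta\tilde\varphi_N(\theta_j)}-1\big)\Big].\tag{7}$$
We project $T_N$ onto $[0,\alpha]$, and set $T_N=0$ if a denominator vanishes.

The nodes will lie in a disc $D=\{|\theta-A|<A\}$, where $A\ge\max\{1,\alpha\}$ is fixed. Note that $\operatorname{Re}\theta\ge|\theta|^2/(2A)$ on $D$.

**Lemma 3.1.** *Uniformly over inputs in $\mathcal U_{\varepsilon/2}$, $\Delta\ge1$ and $\theta\in D$, the series $F_\theta=\sum_{j\ge0}P_{j\Delta}Z_\theta$ has partial sums bounded by $C|\theta|^{-2}$. It converges pointwise, $F_\theta-P_\Delta F_\theta=Z_\theta$, and*
$$\mathbb E\Big|\sum_{i=1}^NZ_\theta(V_i)\Big|^2\le CN\varepsilon|\theta|^{-4}.\tag{8}$$

*Proof.* Let $a=\operatorname{Re}\theta$. We bound the total variation in $t$ of
$$P_tZ_\theta(x)=\mathbb E_x[P_{t-\tau}Z_\theta(0);\,\tau\le t]-\varphi(\theta)\,\mathbb E_x[e^{-\theta V(t)};\,\tau>t].$$
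In the first term,
$$P_tZ_\theta(0)=\theta m_t(0)-\varphi(\theta)\int_0^\infty\theta e^{-\theta y}\,\mathbb P_0(V(t)\le y)\,dy .$$
By monotonicity, that term has variation at most $|Z_\theta(0)|+|\theta|+2|\theta|^2/a\le C$. For the second term, Dynkin's formula gives
$$\mathbb E_x[e^{-\theta V(t)};\tau>t]=e^{-\theta x}-\mathbb P_x(\tau\le t)+\varphi(\theta)\,\mathbb E_x\int_0^{t\wedge\tau}e^{-\theta V(u)}du.$$
Taking $\theta=a$ shows that $\mathbb E_x\int_0^\tau e^{-aV(u)}du\le1/\varphi(a)$. So $t\mapsto P_tZ_\theta(x)$ has total variation at most $C+|\varphi(\theta)|^2/\varphi(a)\le C|\theta|^{-2}$.

The sum of a function over consecutive grid points differs from $\Delta^{-1}$ times its integral by at most its variation on that range. The integral (2) is bounded by $2$ and converges as $t\to\infty$. This proves the claims about $F_\theta$.

Finally, $\mathbb E|Z_\theta(V_0)|\le C\varepsilon|\theta|+2|\theta|\hat\pi(a)\le C\varepsilon/|\theta|$. Expanding the square in (8) and using the bound on the partial sums gives $CN\varepsilon|\theta|^{-3}$, which suffices on $D$. ∎

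**Theorem 3.2.** *Fix $\xi>0$ and $K\in\mathbb N$, and let $\Delta\ge1$. Let $\hat\varphi_N$ be $\tilde\varphi_N(\alpha)$, the estimator of Nieman et al. (2022), or its resampled version. Then $\sqrt N(\hat\varphi_N-\varphi(\alpha))$ converges weakly to a centred normal law whose variance $\Sigma(\varepsilon,\Delta)$ lies in $[c/\varepsilon,C/\varepsilon]$.*

*Proof.* Write $Z=Z_\alpha$ and $F=F_\alpha$. Up to a bounded term, $\sum_iZ(V_i)$ is the martingale $\sum_i(F(V_i)-P_\Delta F(V_{i-1}))$. The ergodic theorem and the central limit theorem for stationary ergodic martingale differences (Billingsley, 1999, Theorem 18.3) give asymptotic normality of $\tilde\varphi_N(\alpha)$, with
$$\Sigma=\hat\pi(\alpha)^{-2}\,\mathbb E\operatorname{Var}(F(V_1)\mid V_0).$$
Since $\hat\pi(\alpha)$ is of order $\varepsilon$, (8) gives $\Sigma\le C/\varepsilon$.

For $0<y\le1$, the workloads started at $y$ and at $0$ merge if no job arrives before time $y$. Thus $|P_\Delta F(y)-P_\Delta F(0)|\le Cy$. As $F=Z+P_\Delta F$, there is a constant $y_1>0$ with $F(0)-F(y)\ge\alpha/2$ on $(0,y_1]$.

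If the system is empty at time $\Delta-1$, each of the events $\{V_1=0\}$ and $\{0<V_1\le y_1\}$ has probability at least $c$; here we use that $b$ has mass in $(0,1)$. Hence $\operatorname{Var}(F(V_1)\mid V_0=x)\ge c\,m_{\Delta-1}(x)$. Integrating against $\pi$ gives $\Sigma\ge c/\varepsilon$.

Apart from the two endpoints, the weights $n_i$ are i.i.d. Poisson$(\xi\Delta)$ and independent of the workload. They add the orthogonal martingale differences $(n_i/(\xi\Delta)-1)Z(V_i)$. With $K$ replicates, this increases $\Sigma$ by $\mathbb EZ(V_0)^2/(K\xi\Delta\hat\pi(\alpha)^2)\le C/\varepsilon$. ∎

## 4. An obstacle problem

Let $q(\zeta)=\min\{|\zeta|^2-1,0\}$, and let $v$ be the largest subharmonic function on $\mathbb H$ with $v\le q$. It exists because $q$ is bounded and continuous. We use standard potential theory, as in Ransford (1995).

**Lemma 4.1.** *Along the positive real axis, the limit*
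$$c_*=-\lim_{\zeta\to\infty}\zeta\,v(\zeta)$$
*exists and lies in $[4/(3\pi),8/(3\pi)]$. Moreover, $v(\zeta)\le-c\min\{1,1/\zeta\}$ for $\zeta>0$.*

*Proof.* The Poisson integral of the boundary values of $q$ is
$$v_0(\zeta)=-\frac1\pi\operatorname{Re}\int_{-1}^1\frac{1-y^2}{\zeta-iy}\,dy .$$
The maximum principle gives $v\le v_0$, and hence the last claim.

Also, $-v_0$ is the integral over $t\in(0,1)$ of the harmonic measure of $[-i\sqrt t,i\sqrt t]$. That harmonic measure is at least $1/2$ where $|\zeta|^2\le t$. Therefore $2v_0\le q$, and so $2v_0\le v\le v_0$.

By Poisson modification, $v$ is harmonic where $|\zeta|>1$. Its Riesz decomposition thus has the form
$$v(\zeta)=-\int\log\Big|\frac{\zeta+\bar z}{\zeta-z}\Big|\,\mu(dz)-\operatorname{Re}\int_{-1}^1\frac{\mu_0(y)}{\zeta-iy}\,dy.\tag{9}$$
Here $\mu\ge0$ is carried by $\mathbb H\cap\{|z|\le1\}$, $\int\operatorname{Re}z\,d\mu<\infty$, and $\mu_0\ge0$ is bounded. Both are symmetric under conjugation. Dominated convergence gives $c_*=2\int\operatorname{Re}z\,d\mu+\int\mu_0$. The bounds follow from $\zeta v_0(\zeta)\to-4/(3\pi)$. ∎

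**Lemma 4.2.** *For $0<\delta<1/2$ there are $\beta>0$ and a function $G$, analytic near $\overline{\mathbb H}\cup\{\infty\}$ and real on $[0,\infty)$, such that*
$$|G(\zeta)|^2\le\min\{1,e^{\beta(|\zeta|^2-1+\delta)}\}\quad\text{on }\overline{\mathbb H},$$
*and $\log G(\zeta)^2\ge-\beta(c_*+\delta)/\zeta$ for all large real $\zeta$.*

*Proof.* Let $Q=\{\zeta+\delta/6:\zeta\in\overline{\mathbb H},\,|\zeta|\le1\}$, a compact subset of $\mathbb H$. For small $t$, deleting the part of $\mu$ in $\{\operatorname{Re}z<t\}$ changes (9) on $Q$ by at most $C\int_{\operatorname{Re}z<t}\operatorname{Re}z\,d\mu\le\delta/4$.

Approximate the remaining measure weakly, within $\{\operatorname{Re}z\ge t,|z|\le1\}$, by symmetric finitely supported measures with rational weights. The kernel in (9) is non-negative and lower semicontinuous. Its integral is therefore jointly lower semicontinuous in $\zeta$ and the measure. By compactness of $Q$, one of these measures, $\mu_1$, yields through (9) a function $v_1\le q+\delta/2$ on $Q$. We may also require $2\int\operatorname{Re}z\,d\mu_1+\int\mu_0<c_*+\delta$.

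Choose an integer $d\ge1$ that clears the denominators of the weights, and set
$$G_1(\zeta)=\prod_z\Big(\frac{\zeta-z}{\zeta+\bar z}\Big)^{d\mu_1(\{z\})}\exp\Big(-d\int_{-1}^1\frac{\mu_0(y)}{\zeta-iy}\,dy\Big).$$
Then $\log|G_1|=dv_1\le0$ on $\mathbb H$. Take $G(\zeta)=G_1(\zeta+\delta/6)$ and $\beta=2d$. The claims follow because $|\zeta+\delta/6|^2\le|\zeta|^2+\delta/2$ for $|\zeta|\le1$. ∎

## 5. Heavy-traffic upper bound

**Theorem 5.1.** *Let $b$ be any density with mean $1$ and $\sigma^2<\infty$.*

*(i) For every $\delta>0$ there is $C$ such that $\varepsilon R(\varepsilon,\Delta)\le Ce^{-(c_*-\delta)s}$ whenever $\varepsilon\le1/C$ and $\Delta\ge C\ell$.*

*(ii) There are $c,C$ such that $\varepsilon R(\varepsilon,\Delta)\le Ce^{-c\min\{s,\ell\}}$ whenever $\varepsilon\le1/C$ and $\Delta\ge1$.*

*Both bounds are attained by estimators of the form (7).*

**Remark 5.2.** The nodes and coefficients come from a duality argument rather than a formula. They depend only on $(\varepsilon,\sigma,\Delta,\alpha,\delta)$, where $\varepsilon$ and $\sigma$ refer to the centre of the neighbourhood in (6).

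*Proof.* All expectations refer to an arbitrary input in $\mathcal U_{\varepsilon/2}$, as do $\varphi$ and $\pi$. Suppose first that $\Delta\le\ell^3$. By (5), $\bar p:=\pi([\Delta,\infty))\ge1/2$ for small $\varepsilon$. Define
$$U_N(\theta)=\frac{\sum_iZ_\theta(V_i)}{N\hat\pi(\theta)},\qquad W_N(\theta)=\frac{\sum_i\mathbf 1\{V_{i-1}\ge\Delta\}\big(e^{-\theta(V_i-V_{i-1})-\Delta\varphi(\theta)}-1\big)}{N\Delta\bar p}.$$
The summands of $W_N$ are martingale differences, and
$$\varphi(2\operatorname{Re}\theta)-2\operatorname{Re}\varphi(\theta)\le\int|1-e^{-\theta z}|^2b(z)\,dz\le\sigma^2|\theta|^2 .$$
Together with (5) and (8), this gives, for $\theta\in D$,
$$\sqrt N\|U_N(\theta)\|_2\le C\rho_1(\theta),\qquad\sqrt N\|W_N(\theta)\|_2\le C\rho_2(\theta),\tag{10}$$
where $\rho_1(\theta)=\varepsilon^{-1/2}|\theta|^{-2}$ and $\rho_2(\theta)=e^{\sigma^2\Delta|\theta|^2/2}$. We first bound the linearized error of (7), which is the real part of
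$$E_N=U_N(\alpha)-\sum_jc_jU_N(\theta_j)+\sum_jc_jW_N(\theta_j).$$

*∘ Choice of the coefficients.* Let $B>0$ be the supremum of $|f(\alpha)|$ over analytic $f$ on $D$ with $|f|\le\min\{\rho_1,\rho_2\}$. On finitely supported complex measures $\chi$ on $D$, consider the seminorms
$$|\chi|_1=\sup\Big\{\Big|\int f\,d\chi\Big|:f\text{ analytic},\,|f|\le\rho_1\Big\},\qquad|\chi|_2=\int\rho_2\,d|\chi|,$$
and $|\chi|_0=\inf_{\chi'}(|\chi-\chi'|_1+|\chi'|_2)$. Write $\chi_\theta$ for the unit mass at $\theta$.

The Hahn–Banach theorem provides a linear functional $\Phi$ with $|\Phi|\le|\cdot|_0$ and $\Phi(\chi_\alpha)=|\chi_\alpha|_0$. The function $f(\theta)=\Phi(\chi_\theta)$ is bounded by $\min\{\rho_1,\rho_2\}$. It is analytic, because Cauchy's estimates make the difference quotients of $\theta\mapsto\chi_\theta$ Cauchy in $|\cdot|_1$. Thus $|\chi_\alpha|_0\le B$, and some $\chi'=\sum_jc_j\chi_{\theta_j}$ satisfies
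$$|\chi_\alpha-\chi'|_1+|\chi'|_2\le2B.$$
Apply this to the analytic functions $\theta\mapsto\sqrt N\,\mathbb E[U_N(\theta)Y]$ with $\|Y\|_2\le1$. By (10), $\sqrt N\|E_N\|_2\le CB$.

*∘ The size of $B$.* Put $r=\sqrt{\ell/(\sigma^2\Delta)}$. If $f$ is admissible in the definition of $B$, then $f_1(\theta)=\sqrt\varepsilon\,(\theta/(2A))^2f(\theta)$ satisfies $|f_1(\theta)|^2\le e^{\ell q(\theta/r)}$.

The map $\theta(\zeta)=r\zeta/(1+r\zeta/(2A))$ sends $\mathbb H$ onto $D$, and $|\theta(\zeta)|\le r|\zeta|$. So $\ell^{-1}\log|f_1(\theta(\zeta))|^2$ is a subharmonic minorant of $q$, and is at most $v$. If $\theta(\zeta_\alpha)=\alpha$, it follows that
$$\varepsilon B^2\le Ce^{\ell v(\zeta_\alpha)},\qquad\frac{\ell}{\zeta_\alpha}=\Big(1-\frac\alpha{2A}\Big)s .$$
Lemma 4.1 now bounds $\varepsilon B^2$ as in (ii). Taking first $A$ large and then $\Delta/\ell$ large, so that $\zeta_\alpha$ is large, bounds it as in (i).

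*∘ The linearization.* It remains to prove $R\le CB^2$. Fix $\varepsilon$, $\Delta$ and the nodes. Let $\varepsilon_N$, $\bar p_N$ and $\hat\pi_N(\theta)$ be the averages of $\mathbf 1\{V_i=0\}$, $\mathbf 1\{V_{i-1}\ge\Delta\}$ and $e^{-\theta V_i}$. Suppressing $\theta$, we have the identities
$$\tilde\varphi_N-\varphi=U_N\frac{\hat\pi}{\hat\pi_N},\qquad\varphi\hat\pi_N=\theta\varepsilon_N-\hat\pi U_N,\qquad M_Ne^{-\Delta\varphi}=1+\Delta W_N\frac{\bar p}{\bar p_N}.$$
For small $\gamma>0$, let $\mathcal G$ be the event that $|\varepsilon_N-\pi(\{0\})|$, $|\bar p_N-\bar p|$, $|U_N|$ and $|W_N|$ are at most $\gamma$, the last two at $\alpha$ and at every node. On $\mathcal G$ the identities give
$$|T_N-\varphi(\alpha)|\le|E_N|+C'\gamma\sum\big(|U_N|+|W_N|\big),$$
where the sum is over the same points. The constant $C'$ does not depend on $N$, $\gamma$ or the input. Off $\mathcal G$ the error is at most $\alpha$. By (10), and since $\gamma$ is arbitrary, it suffices to show that $\mathbb P(\mathcal G^c)=o(1/N)$ uniformly on $\mathcal U_\eta$ for some $\eta=\eta(\gamma)>0$.

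For $U_N$ and $W_N$ this follows from Lemma 3.1 and Azuma's inequality.

The averages $\varepsilon_N$ and $\bar p_N$ are monotone in the workload path. By thinning, that path lies between the stationary workloads for $(1-\eta)\nu$ and $(1+\eta)\nu$. Their marginal laws merge in total variation as $\eta\downarrow0$, so it is enough to treat these two inputs.

Two workloads with the same input coincide once the larger has hit $0$. From independent stationary initial states this takes finite expected time, so the mixing coefficients of $(V_i)$ are summable. For centred bounded functions of such a sequence, the sums divided by $\sqrt N$ converge weakly to a normal law, together with their second moments (Ibragimov and Linnik, 1971, Theorem 18.5.4). Their squares are therefore uniformly integrable. A deviation of fixed size in $\varepsilon_N$ or $\bar p_N$ thus has probability $o(1/N)$, as required.

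Finally, if $\Delta>\ell^3$ then $s\le1/(\alpha\sigma)$. The same argument with no control variates gives $R\le C/\varepsilon$, which proves (i) and (ii) in this case. ∎

## 6. Heavy-traffic lower bound

We now impose the following condition on the job sizes.

**(H)** The density $b$ is absolutely continuous on $(0,\infty)$ with $b'\in L^2(0,\infty)$. For some integer $k\ge2$,
$$\int_0^\infty z^kb(z)\,dz<\infty\qquad\text{and}\qquad b(z)\ge c(1+z)^{-2k}\quad(z>0).$$

**Theorem 6.1.** *Assume (H). For every $\delta>0$ there is $C$ such that*
$$\varepsilon R(\varepsilon,\Delta)\ge C^{-1}e^{-(c_*+\delta)s}$$
*whenever $\varepsilon\le1/C$ and $\Delta\ge C\ell$. This remains true with $\liminf$ in (6), and when the arrival rate and the load are known.*

**Corollary 6.2.** *Assume (H), let $\varepsilon\to0$ with $\Delta=\Delta(\varepsilon)\ge1$, and let $\Sigma$ be any of the variances in Theorem 3.2. Then $\Sigma/R$ stays bounded if and only if $\liminf\Delta/\ell^3>0$. If $\Delta/\ell\to\infty$, then*
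$$\log(\Sigma/R)=(c_*+o(1))\,s+O(1).$$

The corollary follows directly from Theorems 3.2, 5.1 and 6.1.

**Remark 6.3.** A Lomax density with tail index $\gamma>2$ satisfies (H) with $k=\lceil\gamma\rceil-1$. An example is $b(z)=24(2+z)^{-4}$. We prove no lower bound for light-tailed job sizes. Also, (6) takes $N\to\infty$ first, and we make no claim about the sample size at which this limit becomes accurate.

*Proof of Theorem 6.1.* We construct a perturbation of $\nu$ that moves $\varphi(\alpha)$ appreciably but carries Fisher information of only about $\varepsilon$ per observation. Fix $0<\delta<1/2$ and take $G,\beta$ from Lemma 4.2. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ and $\Delta/\ell\to\infty$. We write $\Pi$ for any quantity bounded by $C(1+s)^C$.

Let $\hat b$ be the Laplace transform of $b$. Since $b$ is a density,
$$1-|\hat b(i\omega)|\ge c\min\{\omega^2,1\},\qquad\int e^{-z}(1-\cos\omega z)b(z)\,dz\ge c\min\{\omega^2,1\}.\tag{11}$$

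*∘ The perturbation.* Put
$$\Lambda=(1+4\delta)\max\{\ell,\Delta^{1/3}\},\qquad r=\sqrt{\Lambda/(\sigma^2\Delta)},\qquad n=\lceil\Lambda/\beta\rceil+k.$$
Then $r\to0$, both $\Delta$ and $\Pi$ are at most $e^{o(\Lambda)}$, and
$$n\beta r\le(1+4\delta)^{3/2}\alpha s+C.\tag{12}$$
With $\kappa=4k+50$, define
$$g(\theta)=\frac{\theta^\kappa}{(1+\theta)^{\kappa+2}}\,G(\theta/r)^n .$$
Lemma 4.2 and (12) give
$$\log g(\alpha)^2\ge-(1+4\delta)^{3/2}(c_*+\delta)s-C.\tag{13}$$

As $G$ is analytic at infinity, $|\partial_\omega^jG(i\omega/r)|\le Cr|\omega|^{-j-1}$ for $1\le j\le2k$. Using $|G|\le1$ and $nr\le C(1+s)$, the chain rule yields
$$|\partial_\omega^jg(i\omega)|\le\Pi\min\{|\omega|^{\kappa-2j},\omega^{-2}\},\qquad0\le j\le2k.\tag{14}$$
Since $|g(\theta)|\le|1+\theta|^{-2}$, the Paley–Wiener theorem shows that $g$ is the Laplace transform of a real function $\dot\nu$ on $(0,\infty)$. By (14), $|\dot\nu(z)|\le\Pi(1+z)^{-2k}$. So $h=\dot\nu/\nu$ satisfies $|h|\le\Pi$, by (H).

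Moreover, $g(0)=g'(0)=0$ means that $\int\dot\nu=\int z\dot\nu=0$. For small $|w|$, the inputs $\nu_w=\nu+w\dot\nu$ therefore lie in $\mathcal U_\eta$ and share their arrival rate and load. Their exponents are $\varphi+wg$. From now on, a dot denotes the derivative in $w$ at $0$.

*∘ Reduction to Fisher information.* The jobs $z_1,z_2,\dots$ arriving in $(0,\Delta]$ have likelihood ratio $\prod_j(1+wh(z_j))$. The score at $w=0$ of one transition from $x$ is thus
$$S=\mathbb E_x\Big[\sum_jh(z_j)\,\Big|\,V(\Delta)\Big],\qquad\text{and}\qquad\mathbb E_xS^4\le\Pi\Delta^2.\tag{15}$$
Let $I_x(w)$ be the Fisher information of this transition, and $I_x=I_x(0)=\mathbb E_xS^2$.

Fix $\varepsilon$ and $\Delta$. By Jensen's inequality and dominated convergence, $I_x(w)$ is bounded and continuous in $w$ near $0$. The geometric-sum representation shows that $\pi_w$ is continuous in total variation and has bounded Fisher information. The sample therefore has information $NI(w)+O(1)$, where $I(w)=\int I_x(w)\pi_w(dx)$ is continuous at $0$.

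Take a smooth prior on a short interval around $w=0$, vanishing at its ends. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $g(\alpha)^2$, divided by the sum of the prior's information and the average information of the sample. Letting $N\to\infty$ and then shrinking the interval gives
$$R(\varepsilon,\Delta)\ge\frac{g(\alpha)^2}{\int I_x\,\pi(dx)}.$$
In view of (13), and because $\delta$ is arbitrary, the theorem follows once we show
$$\int I_x\,\pi(dx)\le\Pi\varepsilon.\tag{16}$$
We treat $x\ge\Delta$ and $x<\Delta$ separately.

*∘ Initial workload at least $\Delta$.* Here observing $V(\Delta)$ amounts to observing $Y=J(\Delta)-\lambda\Delta$. Its transform is $e^{\Delta\varphi_0}$, where $\varphi_0(\theta)=\varphi(\theta)-\varepsilon\theta$. Its only atom does not depend on $w$. Hence $I_x=\int\dot f^2/f$, where $f$ is the density of its absolutely continuous part.

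We have $\varphi_0(\theta)=(\sigma^2/2+o(1))\theta^2$ for $\theta\in\overline{\mathbb H}$ with $|\theta|=O(r)$. For $0\le a\le1$, (11) also gives
$$\operatorname{Re}\varphi_0(a+i\omega)\le\sigma^2a^2/2-c\min\{\omega^2,1\}.\tag{17}$$
We claim that, uniformly for $\theta=a+i\omega$ with $0\le a\le r$ and for $0\le j\le k$,
$$\big|G(\theta/r)^{n-j}e^{\Delta\varphi_0(\theta)}\big|^2\le\exp\{2\sigma^2\Delta a^2-(1-\delta)\Lambda+o(\Lambda)\}.\tag{18}$$
If $|\omega|>Mr$, with $M$ a large constant, this follows from $|G|\le1$ and (17). If $|\omega|\le Mr$, Lemma 4.2 gives $|G(\theta/r)|^{2(n-j)}\le\exp\{\sigma^2\Delta(a^2+\omega^2)-(1-\delta)\Lambda\}$. In that range $2\Delta\operatorname{Re}\varphi_0(\theta)=\sigma^2\Delta(a^2-\omega^2)+o(\Lambda)$, which proves (18).

The transform of $\dot f$ is $\Delta ge^{\Delta\varphi_0}$. Put $y_0=2\sigma^2\Delta r$. For $-y_0\le y\le0$, inversion along $\operatorname{Re}\theta=|y|/(2\sigma^2\Delta)$ gives
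$$\dot f(y)^2\le\exp\{-y^2/(2\sigma^2\Delta)-(1-\delta)\Lambda+o(\Lambda)\}.\tag{19}$$
On the imaginary axis, each derivative of the transform removes at most one factor $G$ and costs a factor polynomial in $\Delta$. Plancherel's identity and (18) thus give
$$\int(1+|y|)^{2k}\dot f(y)^2\,dy\le e^{-(1-\delta)\Lambda+o(\Lambda)}.\tag{20}$$

For a lower bound on $f$, we use the size-bias identity for compound Poisson laws,
$$(y+\lambda\Delta)f(y)=\Delta\,\mathbb E\big[(y-Y)\nu(y-Y);\,Y<y\big].$$
By (H), for $y\ge-y_0$,
$$f(y)\ge c\Delta(\Delta+y^+)^{-2k-1}\,\mathbb E(y-Y)^+ .\tag{21}$$
For $y\ge0$, Jensen's inequality gives $\mathbb E(y-Y)^+\ge\max\{y,\mathbb E(\lambda-J(1))^+\}\ge c(1+y)$. So $f(y)\ge c(\Delta+y)^{-2k}$ in this range.

For $-y_0\le y\le0$, tilt the law of $Y$ by $e^{-aY}$ so that its mean becomes $y'=y-1-2\sigma\sqrt\Delta$. This requires $a=(1+o(1))|y'|/(\sigma^2\Delta)$, and the tilted variance is at most $\sigma^2\Delta$. Chebyshev's inequality gives
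$$\mathbb P(Y\le y-1)\ge\tfrac34e^{a(y'-2\sigma\sqrt\Delta)+\Delta\varphi_0(a)}=e^{-y^2/(2\sigma^2\Delta)-o(\Lambda)}.$$
By (21), $f(y)$ obeys a lower bound of the same form.

Combining these bounds with (19) and (20), the range $y\ge-y_0$ contributes at most $e^{-(1-\delta)\Lambda+o(\Lambda)}$ to $I_x$. Chernoff's bound gives $\mathbb P(Y<-y_0)\le e^{-2\Lambda}$. By (15) and the Cauchy–Schwarz inequality, the remaining range contributes at most $\Pi\Delta e^{-\Lambda}$. Since $(1-\delta)(1+4\delta)>1$, eventually
$$I_x\le e^{-\ell}=\varepsilon\qquad(x\ge\Delta).\tag{22}$$

*∘ Initial workload below $\Delta$.* Let $p_t(x,\cdot)$ be the density of $V(t)$, for $x<t$, with respect to Lebesgue measure plus a unit mass at $0$. Let $f_t$ be the density of the absolutely continuous part of $X(t)$. Then $\dot f_t$ has transform $tge^{t\varphi}$. By (11), (14) and Plancherel's identity,
$$\big\|(1+|y|)^k\dot f_t\big\|_2+\big\|(1+|y|)^k\dot f_t'\big\|_2\le\Pi\,t(1+t)^{-25}.\tag{23}$$
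Indeed, $k$ derivatives of $e^{t\varphi(i\omega)}$ cost a factor $C(1+t)^k$. The $L^2$ norm of $\min\{|\omega|^{2k+50},|\omega|^{-1}\}e^{-ct\min\{\omega^2,1\}}$ is at most $C(1+t)^{-k-25}$.

The integrand in the first formula of (4) lies in $[0,1]$. Hence, uniformly in $x$,
$$|\dot m_t(x)|\le\|\dot f_t\|_1\le\Pi(1+t)^{-24}.\tag{24}$$
Now differentiate the second formula of (4), using $\dot\psi=-g(\psi)/\varphi'(\psi)$. For fixed $\varepsilon$, $\Delta$ and $x$, the Laplace transform of $t\mapsto\dot m_t(x)$ is $O(\xi^{\kappa-2})$ as $\xi\downarrow0$. Together with (24), this shows that
$$\int_0^\infty t^j\,\dot m_t(x)\,dt=0,\qquad0\le j<20.\tag{25}$$

Differentiating (3) and inverting the transform gives $\dot p_\Delta(x,y)=D_1+D_2+D_3$ on $y>0$, where
$$D_1=\dot f_\Delta(y-x),\qquad D_2=-\int_0^\Delta m_{\Delta-t}(x)\dot f_t'(y)\,dt,\qquad D_3=-\int_0^\Delta\dot m_u(x)f_{\Delta-u}'(y)\,du.$$
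The atom of $X(t)$ lies at $-t$ and does not contribute on $y>0$. By (23), $\|D_1\|_2\le\Pi\Delta^{-24}$.

The main term is $D_2$. The Markov property gives $p_\Delta(x,y)\ge m_{\Delta-t}(x)p_t(0,y)$. Counting only paths whose last arrival finds the system empty,
$$p_t(0,y)\ge\int_0^tm_{t-u}(0)\,\lambda e^{-\lambda u}b(y+u)\,du\ge\frac{ct}{(1+t)^2}(1+y)^{-2k}.$$
Here we used that $m_t(0)$ is non-increasing and at least $e^{-1}/\max\{t,1\}$. For $t\ge1$ the latter follows from (4), because $X(t)^-$ is a submartingale. Since $\int m_u(x)\pi(dx)=\varepsilon$ for every $u$, Minkowski's inequality and (23) give
$$\Big(\int_{[0,\Delta)}\int_0^\infty\frac{D_2^2}{p_\Delta}\,dy\,\pi(dx)\Big)^{1/2}\le\sqrt\varepsilon\int_0^\Delta\Big(\int_0^\infty\frac{\dot f_t'(y)^2}{p_t(0,y)}\,dy\Big)^{1/2}dt\le\Pi\sqrt\varepsilon.\tag{26}$$

We next show that, uniformly in $x$,
$$\|D_3\|_{L^2(0,\infty)}\le\Pi\Delta^{-6}.\tag{27}$$
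Under (H), $b$ is bounded, and every convolution power of $b$ has a derivative on $(0,\infty)$ of $L^2$ norm at most $\|b'\|_2+b(0+)\|b\|_2$. So $\sup_t\|f_t'\|_{L^2(0,\infty)}\le C$. By (24), the range $u>u_0:=\Delta^{1/3}$ contributes at most $\Pi\Delta^{-23/3}$ to (27).

For $u\le u_0$ we have $t:=\Delta-u\ge\Delta/2$. The one-jump part of $f_t'$ is $\lambda te^{-\lambda t}b'(y+t)$, which is exponentially small in $\Delta$. The part with at least two jumps has transform
$$\theta\big[e^{t\varphi(\theta)}-e^{t(\theta-\lambda)}(1+\lambda t\hat b(\theta))\big],\qquad\theta=i\omega .$$
For $|\omega|>1/u_0$, (11) bounds this by $\Delta^2|\omega||\hat b(i\omega)|^2e^{-c\Delta^{1/3}}$. This is negligible, because $\omega\hat b(i\omega)^2\in L^2$ under (H).

For $|\omega|\le1/u_0$, the subtracted term is again exponentially small. It remains to bound
$$\int_0^{u_0}e^{-u\varphi(i\omega)}\dot m_u(x)\,du .$$
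Here $|\varphi(i\omega)|\le2/u_0$. Expand the exponential up to degree $19$. By (25), each truncated moment is minus the corresponding integral over $(u_0,\infty)$. By (24), these terms total at most $\Pi u_0^{-23}$, and the remainder is at most $\Pi u_0^{-20}$. This proves (27).

Finally, split $I_x$ according to whether $p_\Delta(x,V(\Delta))$ is at least $\Delta^{-10}$. Since $\mathbb E_xV(\Delta)\le2\Delta$,
$$\mathbb P_x\big(p_\Delta(x,V(\Delta))<\Delta^{-10}\big)\le\Delta^{-10}(1+\Delta^5)+\mathbb P_x(V(\Delta)>\Delta^5)\le4\Delta^{-4}.$$
By (15), this event contributes at most $\Pi/\Delta$. Using (24) for the atom at $0$, we obtain
$$I_x\le2\int_0^\infty\frac{D_2^2}{p_\Delta}\,dy+\Delta^{10}\big(2\|D_1+D_3\|_{L^2(0,\infty)}^2+\dot m_\Delta(x)^2\big)+\frac\Pi\Delta\le2\int_0^\infty\frac{D_2^2}{p_\Delta}\,dy+\frac\Pi\Delta.$$
By (5) and (26), $\int_{[0,\Delta)}I_x\,\pi(dx)\le\Pi\varepsilon$. Together with (22), this proves (16) and the theorem. ∎
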